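\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Higher-Order Compatibility Weighting for Minimax Estimation of
Dynamic Treatment Regime Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic treatment regimes are commonly compared by estimating their values over
a grid of treatment thresholds. Inverse probability weighting (IPW) uses only
the individuals who followed a regime at all $T$ stages. Si, Stephens and Moodie
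showed that giving a small weight to the others lowers the variance, by a
fraction that vanishes with the sample size. We determine how much can be gained
when squared error is averaged over the grid. We require a bounded outcome and
some unpredictability in the tailoring variables, but no smoothness, outcome
model or Markov property. Our first family of weights has one member with smaller
mean squared error than IPW at every sample size and every outcome distribution.
Another member reduces the required sample size by a factor exponential in $T$,
at a rate equal to the entropy of the recommended treatment across candidate
regimes, and a matching lower bound shows that this rate is optimal. In a
randomized trial with uniform covariates and thresholds, the requirement falls
from $2^T$ to $(2/\sqrt e)^{T+o(T)}\approx1.21^T$. For independent, identically
distributed stages, a second family attains the exact exponent of the minimax
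risk at every exponential sample size.
\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) is a list of rules, one per visit, that turn a
patient's history into a treatment \citep{murphy}. The rules often prescribe
treatment when a biomarker falls below a threshold. The analyst then estimates
the mean outcome, or \emph{value}, at each point of a grid of thresholds
\citep{orellana}. The usual tools are inverse probability weighting (IPW) and its
augmented form, AIPW \citep{rrz}. In both, a single departure from the regime
sets an individual's weight to zero. After $T$ fair randomizations, one
participant in $2^T$ remains.

To recover some of the lost information, \citet{si} introduced generalized
compatibility weighting (GCW), which gives deviating trajectories a weight
governed by a tolerance $\epsilon_n\to0$. Their main efficiency result (Theorem~2,
with an augmented version in Theorem~4) says that this lowers the variance of
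normalized IPW by an amount of order $\epsilon_n/n$. The bias is of order
$\epsilon_n$. Unless its leading coefficient vanishes, the gain in mean squared
error (MSE) is therefore at most of order $n^{-2}$. They suggest higher-order
borrowing as a topic for further study.

Larger gains have relied on additional structure or on a different target.
Marginal importance weights avoid exponential variance when the dynamics are
Markov \citep{xie}. Low-order expansions of a product of weights are accurate
when the outcome is additive \citep{slate}, or when the target policy is close to
the policy that generated the data \citep{tang}. Smoothing a single threshold
helps under differentiability conditions \citep{crippa}. \citet{ye} change the
learning objective to reward partial agreement, and \citet{chen} evaluate many
policies by collecting new data in a Markov environment. For one policy and an
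unrestricted outcome, the picture is negative: rules that discard large weights
are already close to minimax \citep{wang,ma}.

We show that the picture changes for the value surface as a whole. Our criterion
is MSE averaged over the grid, the same averaging that \citet{si} use to report
variances. If the past does not determine where each tailoring variable falls
on the grid, then interactions between the thresholds decay geometrically with
their order, whatever the outcome distribution. This leads to three improvements
on their theorem.
\begin{enumerate}
\item Extrapolated Compatibility Weighting (ECW) reduces the exact MSE, bias
included, for every $n$, every $T$ and every outcome distribution
(Theorem~\ref{thm:dom}).
\item With a second tuning, ECW needs exponentially fewer observations than IPW
or GCW. It attains the optimal sample size threshold under history-dependent
dynamics (Theorems~\ref{thm:upper}--\ref{thm:gcw} and Corollary~\ref{cor}).
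\item For independent, identically distributed stages, Spectral Compatibility
Weighting (SCW) attains the exact exponent of the minimax risk. We also find the
sample size at which the exponential advantage over IPW ends
(Theorem~\ref{thm:exp}).
\end{enumerate}
The averaged criterion and the condition on the tailoring variables are our
additions to the setting. We show that the second improvement fails without
either one.

Several of our tools are classical. Approximating a noise-stable function by its
low-order terms comes from learning theory \citep{lmn,kos}; see \citet{huang} for
a similar use of averaging in quantum prediction. Our decay lemma is a sequential
form of the tensorization of maximal correlation \citep{wits}.
\citet{cd} found the Kullback--Leibler threshold for importance sampling of a
single mean. The lower bound in Theorem~\ref{thm:exp} uses the van Trees argument
\citep{gill} with a Gaussian prior, a choice familiar from linear recovery
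problems \citep{jn}.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:meth} presents the
estimators and their properties. Section~\ref{sec:ex} works out examples, and
Section~\ref{sec:disc} discusses limitations. Proofs are in the supplementary
materials.

\section{Background}\label{sec:back}

\subsection{Threshold Regimes: Notation and Framework}

At stage $t=1,\dots,T$ we observe covariates $X_t$ and a treatment
$A_t\in\{0,1\}$. Write $H_t=(\bar X_t,\bar A_{t-1})$ for the history,
$Z=(\bar X_T,\bar A_T)$ for the trajectory and $Y\in[-1,1]$ for the outcome. Let
$\pi_t=P(A_t\mid H_t)$ be the propensity of the treatment received. It is known
unless we say otherwise. We work under conditions (A1)--(A6) of \citet{si}, which
are listed in supplementary materials~A.

A regime $\psi=(\psi_1,\dots,\psi_T)$ recommends $d_t=d_t(H_t;\psi_t)\in\{0,1\}$.
The leading case is $d_t=\I(X_t\le\psi_t)$, but $\psi_t$ may also index a rule
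with several thresholds. Candidates are weighted by a product probability measure
$\nu=\nu_1\otimes\dots\otimes\nu_T$, such as the uniform distribution on a grid.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\nu)$, or of its factors.

\subsection{Inverse Probability and Compatibility Weighting}

The IPW weight is
\[
w(\psi)=\prod_{t=1}^T\frac{\I(A_t=d_t)}{\pi_t}.
\]
The law of the trajectory under regime $\psi$ is $dP_\psi=w(\psi)\,dP$, and the
value is $V(\psi)=\E[w(\psi)Y]$. The IPW estimator is
$\widehat V_{\rm IPW}=n^{-1}\sum_iw_iY_i$. An AIPW estimator with fixed working
models, correct or not, has the form
\begin{equation}\label{eq:aipw}
\widehat V_{\rm AIPW}(\psi)=\frac1n\sum_{i=1}^n\{w_i(\psi)Y_i+c(Z_i;\psi)\},
\qquad \E\,c(Z;\psi)=0,\quad \E\|c(Z;\cdot)\|^2<\infty .
\end{equation}
GCW multiplies by a factor $\gamma_t>0$ at each deviation and rescales each
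stage weight to have mean one. With the tuning in Algorithm~1 of \citet{si}, the
stage weight is $(1-\epsilon_n/T)/\pi_t$ if $A_t=d_t$ and $(\epsilon_n/T)/\pi_t$
otherwise. The normalized version, nGCW, divides by the sum of the weights. The
augmented version, AGCW, adds a function of $Z_i$ to each summand.

\subsection{Risk over the Value Surface}

Let $\MSE(\widehat V)=\E\|\widehat V-V\|^2$. We call the law of $Z$ the
\emph{design}. For a given design, the minimax risk is
\[
R_n=\inf_{\widehat V}\ \sup\ \MSE(\widehat V).
\]
The supremum is over all conditional laws of $Y\in[-1,1]$ given $Z$, and the
estimator may know the design. The zero estimator shows that $R_n\le1$.

An estimator is \emph{strict} if $\widehat V(\psi)$ uses outcomes only from
individuals who follow $\psi$ at every stage. IPW and its normalized and trimmed
versions are strict. Let $R_n^{\rm strict}$ be the minimax risk among strict
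estimators.

A design is \emph{homogeneous} if the pairs $(X_t,A_t)$ are independent and
identically distributed across stages, $d_t=d(X_t;\psi_t)$, $\nu_t=\nu_1$, and
$\pi_t\ge\pi_0>0$. In limits over $T$ for such designs, the single-stage
quantities are held fixed.

\section{Methodology}\label{sec:meth}

Section~\ref{sec:ecw} develops weights that need only the propensities and allow
arbitrary dependence on the history. Section~\ref{sec:scw} develops weights that
also use the covariate distribution and are optimal on the exponential scale.

\subsection{The Extrapolated Compatibility Weighting Estimator}\label{sec:ecw}

\subsubsection{Compatibility Shares}

Let $U_t=\int d_t\,d\nu_t$ be the share of candidate rules that recommend
treatment. The share that agree with the treatment received is
$q_t=A_tU_t+(1-A_t)(1-U_t)$. Define
\[
W=\prod_{t=1}^T\frac{q_t}{\pi_t},\qquad
s_t(\psi_t)=\frac{\I(A_t=d_t)}{q_t}-1,\qquad
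\chi_t(\psi_t)=\frac{d_t-U_t}{\sqrt{U_t(1-U_t)}},
\]
with $s_t=\chi_t=0$ when $U_t\in\{0,1\}$. Then $W=\int w\,d\nu$. Hence
$d\bar P=W\,dP$ defines the mixture $\bar P=\int P_\psi\,d\nu$. Under $\bar P$ the
covariates keep their transition laws and $A_t$ is Bernoulli$(U_t)$ given $H_t$.
We write $\bar\E$ for its expectation.

For $S\subseteq\{1,\dots,T\}$, let $\Pi_S$ be the orthogonal projection of
$L^2(\nu)$ onto the functions of $(\psi_t)_{t\in S}$ that integrate to zero in
each of these variables. These projections are mutually orthogonal and sum to the
identity \citep{efron}. Since $\int s_t\,d\nu_t=0$,
\begin{equation}\label{eq:expand}
w=W\prod_{t=1}^T(1+s_t)=\sum_Sw_S,\qquad w_S=\Pi_Sw=W\prod_{t\in S}s_t .
\end{equation}

\subsubsection{The ECW Estimator and Bias Characterization}

For coefficients $\lambda_0,\dots,\lambda_T$ and a level $M\in(0,\infty]$, define
\[
\widehat V_{\rm ECW}(\psi)=\frac1n\sum_{i=1}^nY_i\,W_i\,\I(W_i\le M)
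\sum_S\lambda_{|S|}\prod_{t\in S}s_{t,i}(\psi_t).
\]
To see the link with GCW, take $M=\infty$ and $\lambda_j=z^j$. The stage weight
becomes $\{z\I(A_t=d_t)+(1-z)q_t\}/\pi_t$, so a deviation is credited in
proportion to the share of rules that would have recommended it. The choice
$\lambda_j=\I(j\le k)$ extrapolates these weights from $z=0$ to $z=1$ by a Taylor
polynomial of degree $k$. The resulting weights can be negative.

The bias is controlled by one condition on the design.
\begin{itemize}
\item[(A$*$)] Dispersion: there is $\rho\in(0,1)$ such that
$\E[\ip{\varphi}{\chi_t}^2\mid\bar X_{t-1},\bar A_{t-1}]\le\rho^2\|\varphi\|^2$
for every $t$, every value of the past and every $\varphi\in L^2(\nu_t)$.
\end{itemize}
This inequality always holds with $\rho=1$, because $\|\chi_t\|\le1$. Some noise
in the tailoring variable is enough to make $\rho<1$.

\begin{lemma}[Sufficient Condition for Dispersion]\label{lem:disp}
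Let $d_t$ compare a scalar covariate with $\psi_t$, as in $\I(X_t\le\psi_t)$. Let
$U,U'$ be independent copies of $U_t$ given the past. Suppose that, for some
$\eta\in(0,1)$ and for all $t$ and all pasts, the event
$\{U,U'\in(0,1),\ |U-U'|<\eta\}$ has conditional probability at most $1-\eta$.
Then (A$*$) holds with $\rho^4=1-\eta(1-e^{-4\eta})$.
\end{lemma}

For example, let $\nu_t$ be uniform on a fixed grid or interval. Let $X_t$ be any
function of the past plus independent normal noise whose variance is bounded
below. Then (A$*$) holds with $\rho$ independent of $T$. This covers Simulation~1
of \citet{si}.

\begin{lemma}[Decay of Threshold Interactions]\label{lem:decay}
Under (A1)--(A6) and (A$*$), the components $V_S=\Pi_SV$ satisfy
\[
\text{(a)}\ \ \sum_S\rho^{-2|S|}\|V_S\|^2\le1,\qquad\qquad
\text{(b)}\ \ \|V_S\|^2\le\rho^{2|S|}\,\E\big[Y^2\|w_S\|^2\big].
\]
\end{lemma}

The high-order terms in \eqref{eq:expand} are what force the IPW weight to vanish
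after a deviation. Lemma~\ref{lem:decay} says that these terms carry little
signal.

\subsubsection{Finite-Sample MSE Reduction}

\begin{theorem}[MSE Dominance]\label{thm:dom}
Assume (A1)--(A6), (A$*$) and $\E\|w\|^2<\infty$. Let $n,T\ge1$ be arbitrary.

(a) Take $M=\infty$ and $\lambda_j=n\rho^{2j}/\{1+(n-1)\rho^{2j}\}$. Put
$v_S=\E\|\Pi_S(\widehat V_{\rm IPW}-V)\|^2$, so that
$\MSE(\widehat V_{\rm IPW})=\sum_Sv_S$. For every outcome distribution,
\begin{equation}\label{eq:dom}
\MSE(\widehat V_{\rm IPW})-\MSE(\widehat V_{\rm ECW})\ \ge\
\sum_S(1-\lambda_{|S|})\,v_S .
\end{equation}
The right side is positive unless the IPW surface is almost surely constant in
$\psi$.

(b) Suppose that $\Var(Y\mid Z)\ge a>0$, and take
$\lambda_j=n\rho^{2j}/(a+n\rho^{2j})$. For any estimator \eqref{eq:aipw}, define
$\widehat V_{\rm AECW}=\sum_S\lambda_{|S|}\Pi_S\widehat V_{\rm AIPW}$. Then
\eqref{eq:dom} holds, with a positive right side, when AIPW and AECW replace IPW
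and ECW throughout.
\end{theorem}

Part (b) includes AIPW with the true outcome regressions. With $c=-(w-1)V$ it
also includes the linearization of normalized IPW, whose variance is the quantity
compared in the proof of Theorem~2 of \citet{si}. For fixed $T$, the bound in
\eqref{eq:dom} is of order $n^{-2}$. At a given $n$, it removes most of the
variance in every component with $n\rho^{2|S|}\ll1$.

\subsubsection{Parameter Selection and Minimax Optimality}

We next ask how many observations are needed. Let $W_0=\prod_t\pi_t^{-1}$, and
define
\[
B(M)=\int P_\psi(W>M)^2\,d\nu(\psi),\qquad
B_0(M)=\int P_\psi(W_0>M)^2\,d\nu(\psi).
\]
Write $N_k=\sum_{j\le k}\binom Tj\le(T+1)^k$.

\begin{theorem}[Risk Bound for ECW]\label{thm:upper}
Assume (A1)--(A6) and (A$*$), and take $\lambda_j=\I(j\le k)$ and $M<\infty$. For
all $n$ and $T$ and every outcome distribution,
\[
\MSE(\widehat V_{\rm ECW})\le B(M)+\rho^{2k+2}+\frac{MN_k}{n}.
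\]
If $W$ is computed from propensities $\widehat\pi_t$ fitted on an independent
sample, with $|\log(\widehat\pi_t/\pi_t)|\le\eta/T$, then conditionally on that
sample
\[
\MSE(\widehat V_{\rm ECW})\le\big\{B(Me^{-\eta})^{1/2}+e^\eta-1\big\}^2
+\rho^{2k+2}+\frac{e^\eta MN_k}{n}.
\]
\end{theorem}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Under (A1)--(A6), for every design and all $n$, $T$ and $M>0$,
\[
R_n\ge\Big(1-\frac nM\Big)B(M),\qquad
\Big(1-\frac nM\Big)B_0(M)\le R_n^{\rm strict}\le B_0(M)+\frac Mn .
\]
\end{theorem}

We recommend $k=\lceil\log T\rceil$ and $M=n/(TN_k)$, which depend only on $n$
and $T$. With this choice, the two theorems give
\begin{equation}\label{eq:sandwich}
B(nT)-\frac1T\ \le\ R_n\ \le\ \sup\MSE(\widehat V_{\rm ECW})\ \le\
B\Big(\frac n{TN_k}\Big)+\rho^{2k+2}+\frac1T .
\end{equation}
The two arguments of $B$ differ by a factor $\exp\{O(\log^2T)\}$. Thus the size of
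$W$ determines how many observations are needed, whereas strict estimators are
governed by the larger quantity $W_0=W/\prod_tq_t$. Let
$h(x)=-x\log x-(1-x)\log(1-x)$.

\begin{corollary}[Optimal Sample Size]\label{cor}
Consider designs with $T\to\infty$ that satisfy (A1)--(A6) and (A$*$) with a
common $\rho$. Suppose that $T^{-1}\log W\to D$ and $T^{-1}\log W_0\to D_0$ in
$\bar P$-probability, for finite constants $D$ and $D_0$. Let $T^{-1}\log n\to r$,
and use the recommended tuning.

(a) If $r>D$, the worst-case MSE of ECW tends to $0$. If $r<D$, then $R_n\to1$.

(b) If $r>D_0$, then $R_n^{\rm strict}\to0$. If $r<D_0$, then
$R_n^{\rm strict}\to1$. Moreover, $T^{-1}\sum_th(U_t)\to D_0-D$ in
$\bar P$-probability.

(c) In a homogeneous design, draw $\psi$ from $\nu$ and $Z$ from $P_\psi$, and
put $\ell=\log(q_1/\pi_1)$. Then $D$ is the mean of $\ell$. Suppose that
$\sigma^2=\Var(\ell)>0$ and $(\log n-DT)/(\sigma\sqrt T)\to z\in\mathbb R$. Then
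$R_n$ and the worst-case MSE of ECW both converge to
$P(\zeta_1>z,\ \zeta_2>z)$, where $(\zeta_1,\zeta_2)$ is standard bivariate
normal with correlation $\Var\{\E(\ell\mid\psi)\}/\sigma^2$.
\end{corollary}

Borrowing therefore divides the required sample size by $e^{(D_0-D)T+o(T)}$, and
no estimator does better. The rate $D_0-D$ is the entropy of the recommended
treatment across candidate regimes. Part (c) shows that ECW also attains the
limiting minimax risk inside the transition window.

\subsubsection{Comparison with Generalized Compatibility Weighting}

GCW is not strict, so it needs a separate lower bound.

\begin{theorem}[Limits of GCW]\label{thm:gcw}
Consider a homogeneous design with $\pi_t\equiv1/2$ and $P(U_1\ne1/2)>0$.

(a) Suppose that $n\le e^{rT}$ with $r<\log2$. For any nonrandom
$\gamma_1,\dots,\gamma_T>0$, which may depend on $n$ and $T$, the worst-case MSE
of nGCW tends to $4$ as $T\to\infty$.

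(b) For all $n$ and $T$ and any tolerance $\epsilon_n\in[0,1]$, the worst-case
MSE of GCW, and of AGCW with fixed working models, is at least
$(1-\epsilon_n)^22^T/n$.
\end{theorem}

The value $4$ is the largest MSE possible for an estimator in $[-1,1]$. Under
(A$*$), it is approached throughout the range $\log2-\E h(U_1)<r<\log2$, where the
risk of ECW tends to zero.

\subsubsection{Computational Algorithm}

The sum over subsets is never formed. For each individual and regime, start with
$b_0=1$ and $b_1=\dots=b_k=0$. For $t=1,\dots,T$, update
$b_j\leftarrow b_j+s_tb_{j-1}$ in the order $j=k,\dots,1$. The ECW weight is then
$W\I(W\le M)\sum_j\lambda_jb_j$. This takes $O(nTk)$ operations per regime once
the shares are known. For Theorem~\ref{thm:dom}(a), use $k=T$.

\subsection{The Spectral Compatibility Weighting Estimator}\label{sec:scw}

We now determine how fast the risk decays above the threshold. In this section
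the design is homogeneous and $\nu_1$ is supported on $G<\infty$ points.
Condition (A$*$) is not needed.

\subsubsection{Construction}

Let $u=\I\{A_1=d(X_1;\cdot)\}/\pi_1\in L^2(\nu_1)$ be the single-stage weight, and
let $uu^*$ be the operator $\varphi\mapsto\ip u\varphi u$. For a positive
semidefinite operator $\Gamma$, write $\|\Gamma\|_p=(\tr\Gamma^p)^{1/p}$, with
$\|\Gamma\|_\infty$ its largest eigenvalue.

Fix $\theta\in(0,1]$ and a positive function $m=m(X_1,A_1)$ that is bounded away
from zero and has $\E m\le1$. Put
\[
\Gamma=\E[m^{\theta-1}uu^*],\qquad K=\|\Gamma\|_{1/\theta},\qquad
\bar m=\prod_{t=1}^Tm(X_t,A_t).
\]
Write $\Gamma^{\otimes T}=\sum_g g\,Q_g$, where $g$ runs over the distinct
positive eigenvalues and $Q_g$ is the corresponding eigenprojection. Define
\[
\widehat V_{\rm SCW}=\frac1n\sum_{i=1}^nY_i\sum_g
\I\big\{\bar m_i\le n\,(g/K^T)^{1/\theta}\big\}\,Q_gw_i .
\]
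Each spectral component of the IPW weight is thus trimmed at its own level.

\subsubsection{Asymptotic Properties}

For $\theta\in[0,1]$, define the single-stage constant
\[
C(\theta)=\max_{\tau\succeq0,\ \|\tau\|_{1/(1-\theta)}\le1}
\Big(\E\,\ip u{\tau u}^{1/(2-\theta)}\Big)^{2-\theta},
\]
where $\tau$ ranges over operators on $L^2(\nu_1)$. Note that $C(1)=\E\|u\|^2$.
Taking $Y$ to be an independent random sign shows that the worst-case MSE equals
$C(1)^T/n$ for IPW, and is at least that for every estimator \eqref{eq:aipw}. Put
\[
m_0=\frac{\|u\|^2}{C(1)},\qquad \Sigma=\frac{\E[uu^*]}{C(1)},\qquad
r^*=\E[m_0\log m_0]-\tr(\Sigma\log\Sigma).
\]

\begin{theorem}[Exact Minimax Exponent]\label{thm:exp}
Assume (A1)--(A6) and a homogeneous design with a finite grid.

(a) For all $n$ and $T$,
$\MSE(\widehat V_{\rm SCW})\le\{1+(T+1)^G\}K^Tn^{-\theta}$. Moreover,
$\inf_mK=C(\theta)$.

(b) For every $r\ge0$ and $n=\lceil e^{rT}\rceil$,
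\[
\lim_{T\to\infty}\frac1T\log R_n=\min_{0\le\theta\le1}\{\log C(\theta)-\theta r\}.
\]

(c) This limit is strictly below the IPW exponent $\log C(1)-r$ if and only if
$r<r^*$.
\end{theorem}

Whenever the limit in (b) is negative, part (a) shows that SCW attains it with a
minimizing $\theta$ and with $m=m_T$ chosen so that $K\to C(\theta)$.

\section{Examples}\label{sec:ex}

\subsection{A Trial with Uniform Covariates}

Let $\pi_t\equiv1/2$ and $d_t=\I(X_t\le\psi_t)$. Let the $X_t$ be independent and
uniform on $(0,1)$, and let $\nu_t$ be uniform on $(0,1)$. The nonzero eigenvalues
of $\E[\chi_t\chi_t^*]$ are those of the kernel
$\{\min(x,y)-xy\}/\{x(1-x)y(1-y)\}^{1/2}$ on $(0,1)^2$. They equal $1/\{j(j+1)\}$
for $j\ge1$ \citep{ad}, so $\rho^2=1/2$. Since $\int_0^1h=1/2$, we have
$D=\log2-1/2$. ECW therefore needs $(2/\sqrt e)^{T+o(T)}$ observations, while IPW
and GCW need at least $2^{T+o(T)}$.

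The gain is visible at moderate $T$. Here
$\E\|w_S\|^2=(4/3)^{T-|S|}(2/3)^{|S|}$. For $T=10$, $n=1000$, $k=1$ and
$M=\infty$, Lemma~\ref{lem:decay}(a) bounds the MSE of ECW by
$1/4+6(4/3)^{10}/1000<0.36$. The worst-case MSE of IPW is $1.024$.

\subsection{Two Thresholds per Stage}

Keep the same trial, but let $\nu_t$ be uniform on $\{1/3,2/3\}$. Then
$\rho^2=1/3$, $D=\E[m_0\log m_0]=\frac23\log2$, and $\Sigma$ has eigenvalues $5/6$
and $1/6$. Thus $e^D\approx1.59$ and $e^{r^*}=e^{D+h(1/6)}\approx2.49$. If
$r<D$, no estimator is uniformly consistent. If $D<r<r^*$, optimal borrowing is
uniformly consistent and has exponentially smaller worst-case risk than IPW and
AIPW. This range extends beyond $n=2^T$, where IPW itself becomes consistent.

\subsection{The Role of Averaging and Dispersion}

If $\nu$ is a point mass, then $B=B_0$. By Theorem~\ref{thm:lower}, borrowing
cannot lower the sample size threshold for a single prespecified regime.

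To see that (A$*$) cannot be dropped, set $X_t\equiv1/2$ in the previous example.
Then $W\equiv1$, so $D=0$. Now assign an independent random sign to each of the
$2^T$ treatment paths, and let $Y$ be the sign of the path followed. The path of a
given regime is unobserved with probability at least $1-n2^{-T}$. Hence
$R_n\ge1-n2^{-T}$.

\section{Discussion}\label{sec:disc}

Partially compatible trajectories can hold almost all of the usable information
about a value surface. Under (A$*$), their worth is given by the entropy of the
recommended treatments, and it can be recovered by weights that involve only the
propensities and the grid.

The results have limits. An averaged MSE of $\delta$ gives an MSE of at most
$\sqrt\delta$ for all but a fraction $\sqrt\delta$ of the regimes, and the best
regime may be among the exceptions. For fixed $T$ and large $n$, the gain in
Theorem~\ref{thm:dom} is of second order, so the large gains concern studies with
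many stages. That theorem requires a valid value of $\rho$, and of $a$ in part
(b). SCW requires the single-stage covariate distribution, and we make no claim
about its computational cost. Extending Theorem~\ref{thm:exp} to dependent stages
remains open.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}

\section{Causal and Regularity Assumptions}

\begin{itemize}
\item[(A1)] Consistency: $Y=Y^{\bar a}$ on the event $\bar A_T=\bar a$.
\item[(A2)] No interference: one individual's treatments do not affect another's
potential outcomes.
\item[(A3)] Sequential ignorability: given $H_t$, the treatment $A_t$ is
independent of the future potential covariates and outcomes.
\item[(A4)] Positivity: $0<P(A_t=1\mid H_t)<1$.
\item[(A5)] The $n$ individuals are independent and identically distributed.
\item[(A6)] The outcome is bounded, and is scaled so that $|Y|\le1$.
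\end{itemize}
We use (A1)--(A3) only to identify the value with $\E[w(\psi)Y]$. Any design with
positivity, combined with any law of $Y\in[-1,1]$ given $Z$, is consistent with
these assumptions: generate each variable from its past and an independent uniform
variable.

\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:disp}}
\begin{proof}
Condition on the past, and let $\chi,\chi'$ correspond to $U,U'$. By
Cauchy--Schwarz in $L^2(\nu_t\otimes\nu_t)$,
\[
\big(\E\ip\varphi\chi^2\big)^2=\ip{\varphi\otimes\varphi}{\E[\chi\otimes\chi]}^2
\le\|\varphi\|^4\,\E\ip\chi{\chi'}^2 .
\]
The last inner product vanishes unless $U,U'\in(0,1)$. The sets of thresholds that
recommend treatment are nested, so for $0<U\le U'<1$,
\[
\ip\chi{\chi'}^2=\frac{U(1-U')}{U'(1-U)}
=e^{-|\operatorname{logit}U-\operatorname{logit}U'|}\le e^{-4|U-U'|}.
\]
Hence $\E\ip\chi{\chi'}^2\le1-\eta+\eta e^{-4\eta}$.
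\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay}}
\begin{proof}
\textbf{A sequential product inequality.} Let $j_t\in L^2(\nu_t)$ be determined by
$(\bar X_t,\bar A_t)$, and let $\Lambda_t$ be a nonrandom bounded operator on
$L^2(\nu_t)$. Suppose that, under some law of $Z$,
\[
\E[\ip\varphi{j_t}^2\mid\bar X_{t-1},\bar A_{t-1}]\le\|\Lambda_t\varphi\|^2
\]
for all $t$, all pasts and all $\varphi\in L^2(\nu_t)$. We claim that
\begin{equation}\label{eq:tensor}
\E\Big\langle\varphi,\prod_tj_t\Big\rangle^2\le
\|\Lambda_1\cdots\Lambda_T\varphi\|^2\qquad\text{for all }\varphi\in L^2(\nu),
\end{equation}
where $\Lambda_t$ acts on the variable $\psi_t$.

Let $J_t$ integrate $\psi_t$ against $j_t\,d\nu_t$. Operators that act on different
variables commute. Put
\[
F_t=J_1\cdots J_t\Lambda_{t+1}\cdots\Lambda_T\varphi,\qquad
F'_t=J_1\cdots J_{t-1}\Lambda_{t+1}\cdots\Lambda_T\varphi .
\]
Then $F_t=J_tF'_t$ and $F_{t-1}=\Lambda_tF'_t$, and $F'_t$ is determined by
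$(\bar X_{t-1},\bar A_{t-1})$. Apply the hypothesis to
$F'_t(\cdot,\psi_{t+1},\dots,\psi_T)$ and integrate over the remaining thresholds.
This gives $\E\|F_t\|^2\le\E\|F_{t-1}\|^2$. Comparing $t=T$ with $t=0$ proves
\eqref{eq:tensor}.

\medskip\noindent\textbf{Part (a).} When $0<U_t<1$,
\begin{equation}\label{eq:schi}
s_t=\sqrt{\frac{1-U_t}{U_t}}\;\chi_t\ \text{ if }A_t=1,\qquad
s_t=-\sqrt{\frac{U_t}{1-U_t}}\;\chi_t\ \text{ if }A_t=0.
\end{equation}
Therefore, for every value of $U_t$,
\begin{equation}\label{eq:moments}
\bar\E[s_t\mid H_t]=0,\qquad
\bar\E[\ip\varphi{s_t}^2\mid H_t]=\ip\varphi{\chi_t}^2,\qquad
\bar\E[\|s_t\|^2\mid H_t]\le1 .
\end{equation}
The law of $X_t$ given the past is the same under $\bar P$ and $P$, and
$\ip{\chi_t}1=0$. By (A$*$), the hypothesis of \eqref{eq:tensor} holds under
$\bar P$ with $j_t=1+s_t$ and
$\Lambda_t\varphi=\ip\varphi1+\rho(\varphi-\ip\varphi1)$. Using
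\eqref{eq:expand} and $|Y|\le1$,
\[
\ip V\varphi^2\le\bar\E\Big\langle\varphi,\prod_t(1+s_t)\Big\rangle^2
\le\sum_S\rho^{2|S|}\|\Pi_S\varphi\|^2 .
\]
Taking $\varphi=\sum_S\rho^{-2|S|}V_S$ gives (a).

\medskip\noindent\textbf{Part (b).} By \eqref{eq:schi},
$w_S=\pm\|w_S\|\prod_{t\in S}\chi_t$. Apply \eqref{eq:tensor} under $P$. For
$t\in S$ take $j_t=\chi_t$ and $\Lambda_t=\rho I$, and otherwise take $j_t=1$ and
$\Lambda_t=I$. By Cauchy--Schwarz,
\[
\|V_S\|^2=\E[Y\ip{w_S}{V_S}]\le
\big(\E[Y^2\|w_S\|^2]\big)^{1/2}\rho^{|S|}\|V_S\| . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}
\begin{proof}
In both parts, the original estimator is unbiased and the new one multiplies its
$S$ component by $\lambda=\lambda_{|S|}$. That component then has MSE
$\lambda^2v_S+(1-\lambda)^2\|V_S\|^2$. If
\begin{equation}\label{eq:snr}
(1-\lambda)\|V_S\|^2\le\lambda v_S,
\end{equation}
this MSE is at most $\lambda v_S$, and summing over $S$ gives \eqref{eq:dom}. Write
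$\kappa=\rho^{2|S|}$.

For (a), $nv_S=\E[Y^2\|w_S\|^2]-\|V_S\|^2$. Lemma~\ref{lem:decay}(b) gives
$(1-\kappa)\|V_S\|^2\le n\kappa v_S$, which is \eqref{eq:snr}. It also gives
$nv_S\ge(1-\kappa)\E[Y^2\|w_S\|^2]$. Hence the right side of \eqref{eq:dom}
vanishes only if $Yw_S=0$ almost surely for all $S\ne\emptyset$.

For (b), conditioning on $Z$ gives
$nv_S\ge\E[\Var(Y\mid Z)\|w_S\|^2]\ge a\|V_S\|^2/\kappa$. This is again
\eqref{eq:snr}. The gain is positive because $\lambda_0<1$ and
$nv_\emptyset\ge a\,\E W^2>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We prove the second bound; the first is the case $\eta=0$. The fitted weight is
$\widehat W=\omega W$ with $e^{-\eta}\le\omega\le e^\eta$. Let
$\Pi=\sum_{|S|\le k}\Pi_S$.

\medskip\noindent\textbf{Bias.} By \eqref{eq:expand},
$\E\widehat V_{\rm ECW}=\Pi(V+\Delta)$, where
\[
\Delta(\psi)=\E\big[w(\psi)Y\{\omega\I(\widehat W\le M)-1\}\big],\qquad
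|\Delta(\psi)|\le e^\eta-1+P_\psi(W>Me^{-\eta}).
\]
By orthogonality, the squared bias is $\|\Pi\Delta\|^2+\sum_{|S|>k}\|V_S\|^2$. The
first term is at most $\{B(Me^{-\eta})^{1/2}+e^\eta-1\}^2$. The second is at most
$\rho^{2k+2}$ by Lemma~\ref{lem:decay}(a).

\medskip\noindent\textbf{Variance.} Since
$\widehat W^2\I(\widehat W\le M)\le e^\eta MW$, the integrated variance is at most
\[
\frac{e^\eta M}{n}\sum_{|S|\le k}\bar\E\prod_{t\in S}\|s_t\|^2 .
\]
Each expectation is at most one, by \eqref{eq:moments} and conditioning backwards
from the last stage in $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Draw one fair sign $\xi$, common to all individuals, and set $Y=\xi\I(W>M)$. Then
$V(\psi)=\xi P_\psi(W>M)$. Since $\E W=1$, all $W_i$ are at most $M$ with
probability at least $1-n/M$. On this event the posterior law of $\xi$ is
uniform, so the posterior risk of any estimator is at least $B(M)$. The worst-case
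risk is at least the Bayes risk, which proves the first bound.

For strict estimators, set $Y=\xi\I(W_0>M)$ and fix $\psi$. An individual who
follows $\psi$ has $w(\psi)=W_0$, and $\E w(\psi)=1$. With probability at least
$1-n/M$, every outcome available to $\widehat V(\psi)$ is therefore zero. The
Bayes risk at $\psi$ is then at least $(1-n/M)P_\psi(W_0>M)^2$, and we integrate
over $\psi$.

Finally, $n^{-1}\sum_iw_iY_i\I(W_{0,i}\le M)$ is strict. Its squared bias is at
most $B_0(M)$ and its variance is at most $M/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
By Jensen's inequality, $\bar P(W>M)^2\le B(M)\le\bar P(W>M)$. The logarithms of
both arguments of $B$ in \eqref{eq:sandwich} equal $\log n+O(\log^2T)$, and
$\rho^{2k+2}\to0$. This proves (a).

The same argument for $B_0$, with $M=nT$ and $M=n/T$ in Theorem~\ref{thm:lower},
gives the limits in (b). Also $\log W_0-\log W=-\sum_t\log q_t$. Under $\bar P$,
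the variables $-\log q_t-h(U_t)$ are martingale differences with variance at most
$2\sup_{0<x\le1}x\log^2x$. Their average therefore tends to zero in probability.

For (c), draw $\psi$ from $\nu$ and two independent trajectories from $P_\psi$,
with weights $W$ and $W'$. Then $B(M)$ is the probability that both exceed $M$.
The vector $(\log W,\log W')$ is a sum of $T$ independent copies of
$(\ell,\ell')$. These have mean $D$, finite variance $\sigma^2$ and covariance
$\Var\{\E(\ell\mid\psi)\}$. Since $\log^2T=o(\sqrt T)$, the central limit theorem
gives the stated limit for both ends of \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gcw}}
\begin{proof}
\textbf{Part (a).} Let $\mu=\E(2U_1-1)^2>0$. Choose $\kappa\in(0,1/2)$ with
$\log2-h(\kappa)>r$. Put $L=\sum_t(2q_t-1)$, and let $Y=1$ if
$L>\mu(1-\kappa)T$ and $Y=-1$ otherwise. Under $\bar P$ the summands of $L$ are
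independent with mean $\mu$, so $\int V\,d\nu=\bar\E Y\to1$.

Now draw $\psi$ from $\nu$, independently of the data, and let $I_{t,i}$ indicate
that individual $i$ follows $\psi$ at stage $t$. The array $(I_{t,i})$ consists of
independent fair bits, and it is independent of $\psi$ and of all covariates. By
the binomial tail bound, every individual deviates at more than $\kappa T$ stages
with probability at least $1-ne^{-T\{\log2-h(\kappa)\}}\to1$.

We can write
\[
L_i=\sum_t(2I_{t,i}-1)\,y_{t,i},\qquad
y_{t,i}=\{2d(X_{t,i};\psi_t)-1\}(2U_{t,i}-1).
\]
For fixed $i$, the variables $y_{t,i}\in[-1,1]$ are independent over $t$, have
mean $\mu$, and are independent of the array. Condition on an array in the event
above. Then $L_i$ has mean at most $\mu(1-2\kappa)T$. By Hoeffding's inequality,
$Y_i=1$ has conditional probability at most $\exp(-\mu^2\kappa^2T/2)$.

The nGCW estimate is a convex combination of the $Y_i$. Its coefficients are
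proportional to $\prod_t\gamma_t^{1-I_{t,i}}$ and depend only on the array. Hence
$\E\int\widehat V_{\rm nGCW}\,d\nu\to-1$. Jensen's inequality gives
$\liminf\MSE\ge4$, and $\MSE\le4$ always holds.

\medskip\noindent\textbf{Part (b).} Let $Y$ be a fair sign independent of $Z$.
Conditioning on the trajectories shows that the variance at $\psi$ is at least
$n^{-1}$ times the second moment of the GCW weight. Fully compatible trajectories
contribute $(1-\epsilon_n/T)^{2T}2^T\ge(1-\epsilon_n)^22^T$ to that moment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
Write $\alpha=1-\theta$, $\beta=1/(1+\alpha)\in[1/2,1]$ and $L=(T+1)^G$. The $T$th
tensor power of a symmetric operator on $L^2(\nu_1)$ has at most $L$ distinct
eigenvalues. Taking $\tau$ to be the projection onto constants, and using
$\E\ip u1=1$, shows that $C(\theta)\ge1$.

\medskip\noindent\textbf{Risk of SCW.} We have
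$\Gamma^{\otimes T}=\E[\bar m^{-\alpha}ww^*]$, so $w=\sum_gQ_gw$ almost surely. Put
$x_g=(g/K^T)^{1/\theta}$. Then $\sum_gx_g\rank Q_g=1$. Since
$\I(\bar m\le nx_g)\le(nx_g/\bar m)^\alpha$, the variance is at most
\[
\frac1n\sum_g(nx_g)^\alpha\,\E[\bar m^{-\alpha}\|Q_gw\|^2]
=n^{-\theta}\sum_gx_g^\alpha\,g\rank Q_g=K^Tn^{-\theta}.
\]
For a unit vector $\varphi$ in the range of $Q_g$, Cauchy--Schwarz and
$\E\bar m\le1$ give
\[
\big(\E[Y\ip w\varphi\I(\bar m>nx_g)]\big)^2\le
g\,\E[\bar m^\alpha\I(\bar m>nx_g)]\le g\,(nx_g)^{-\theta}=K^Tn^{-\theta}.
\]
Each eigenspace thus contributes at most $K^Tn^{-\theta}$ to the squared bias.
This proves the risk bound in (a).

\medskip\noindent\textbf{Choice of $m$.} By duality of Schatten norms,
$K=\max_\tau\E[m^{-\alpha}\ip u{\tau u}]$, where $\tau$ ranges over the compact
convex set in the definition of $C(\theta)$. The minimax theorem of \citet{fan}
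allows an infimum and a maximum to be exchanged when the function is convex in
the first variable on a convex set, and concave and continuous in the second on a
compact convex set. Our function is convex in $m$ and linear in $\tau$, so the
theorem applies. For fixed $\tau$, put $b=\ip u{\tau u}$. H\"older's inequality
gives
\begin{equation}\label{eq:holder}
\E[m^{-\alpha}b]\ge(\E b^\beta)^{1/\beta}.
\end{equation}
Equality is approached by $m=(b+\eta)^\beta/\E(b+\eta)^\beta$ as
$\eta\downarrow0$. Hence $\inf_mK=C(\theta)$, which completes (a). Using
$R_n\le1\le C(0)$ for $\theta=0$, we obtain
\begin{equation}\label{eq:limsup}
\limsup_TT^{-1}\log R_n\le\inf_{0\le\theta\le1}\{\log C(\theta)-\theta r\}.
\end{equation}

\medskip\noindent\textbf{A Bayes lower bound.} Let $Q$ be an orthogonal projection
on $L^2(\nu)$ of rank $N\ge1$, and let $\Omega$ be an event determined by $Z$. We
claim that
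\begin{equation}\label{eq:vt}
R_n\ge\frac{(\E[\|Qw\|\I_\Omega])^2}{e\,\{N+nP(\Omega)\}} .
\end{equation}
Put $v=\I_\Omega Qw/\|Qw\|$, with $v=0$ if $Qw=0$. Let $\xi$ be standard normal on
the range of $Q$. Given $\xi$ and $Z$, let $Y\in\{-1,1\}$ have mean
$\sin\ip v\xi$. The value surface is then $V_\xi=\E[w\sin\ip v\xi\mid\xi]$. The
gradient in $\xi$ of the log joint density of $\xi$ and the data is
\[
\mathcal S=-\xi+\sum_{i=1}^nv_i\,
\frac{Y_i\cos\ip{v_i}\xi}{1+Y_i\sin\ip{v_i}\xi}.
\]
Given $\xi$ and the trajectories, the fractions are independent, and almost surely
they have mean zero and variance one. Hence $\E\|\mathcal S\|^2\le N+nP(\Omega)$.

We may assume that $|\widehat V|\le1$. Integration by parts in $\xi$ gives
\[
\E\ip{\widehat V-V_\xi}{\mathcal S}=\E\operatorname{div}_\xi(QV_\xi)
=\E[\ip wv\cos\ip v\xi]=e^{-1/2}\,\E[\|Qw\|\I_\Omega].
\]
Cauchy--Schwarz now yields \eqref{eq:vt}.

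\medskip\noindent\textbf{Concavity of the lower-bound exponent.} For real $x>0$,
define
\[
\Phi_T(x)=\sup_{Q,\Omega}
\frac{(\E[\|Qw\|\I_\Omega])^2}{\max\{\rank Q,\ xP(\Omega)\}}\in(0,\pi_0^{-2T}].
\]
Taking tensor products of projections and products of events gives
\[
\Phi_{T+T'}(xx')\ge\Phi_T(x)\,\Phi_{T'}(x').
\]
By Fekete's lemma for superadditive sequences,
$f(r)=\lim_TT^{-1}\log\Phi_T(e^{rT})$ exists for every real $r$ and equals the
supremum over $T$. The case $T'=T$ shows that $f$ is midpoint concave. Moreover,
$\Phi_T(x)$ is nonincreasing and $x\Phi_T(x)$ is nondecreasing. Thus $f$ is
continuous and concave, with slopes in $[-1,0]$. For $n=\lceil e^{rT}\rceil$,
\eqref{eq:vt} gives $R_n\ge\Phi_T(n)/(2e)\ge\Phi_T(e^{rT})/(4e)$. Therefore
\begin{equation}\label{eq:liminf}
\liminf_TT^{-1}\log R_n\ge f(r).
\end{equation}

\medskip\noindent\textbf{Matching the two bounds.} Fix $\theta\in[0,1]$, and let
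$\tau$ attain $C(\theta)$. Write $\tau^{\otimes T}=\sum_j\tau_jQ_j$, with at most
$L$ distinct eigenvalues $\tau_j$. The norm constraint gives
$\tau_j\le(\rank Q_j)^{-\alpha}$. Since $\beta\le1$,
\[
C(\theta)^{T\beta}=\E\ip w{\tau^{\otimes T}w}^\beta
\le\sum_j(\rank Q_j)^{-\alpha\beta}\,\E\|Q_jw\|^{2\beta}.
\]
Hence there is a projection $Q$, of rank $N$ say, such that $F=\|Qw\|$ satisfies
\[
\E F^{2\beta}\ge N^{\alpha\beta}C(\theta)^{T\beta}/L\ge1/L .
\]
Let $y_0=1/(2L)$, so that $y_0^{2\beta}\le\frac12\E F^{2\beta}$. Since
$F\le\pi_0^{-T}$,
\[
\tfrac12\E F^{2\beta}\le\int_{y_0}^{\pi_0^{-T}}2\beta y^{2\beta-1}P(F>y)\,dy
\le2\log(2L\pi_0^{-T})\,\sup_{y>0}y^{2\beta}P(F>y).
\]
For $\Omega=\{F>y\}$ of positive probability and $x=N/P(\Omega)$, we have
$x^\theta\Phi_T(x)\ge N^{-\alpha}\{y^{2\beta}P(\Omega)\}^{1/\beta}$. Combining
these bounds,
\[
\sup_{x>0}x^\theta\Phi_T(x)\ge
\frac{C(\theta)^T}{\{4L\log(2L\pi_0^{-T})\}^{2}} .
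\]
The denominator is bounded by a polynomial in $T$. Because $f$ is a supremum over
$T$, it follows that $\sup_{r'\in\mathbb R}\{f(r')+\theta r'\}\ge\log C(\theta)$
for every $\theta\in[0,1]$.

Given $r$, choose $\theta\in[0,1]$ so that $-\theta$ is a supergradient of $f$ at
$r$. The last supremum is then attained at $r'=r$, so
$f(r)\ge\log C(\theta)-\theta r$. Together with \eqref{eq:limsup} and
\eqref{eq:liminf}, this proves (b) and shows that the minimum is attained.

\medskip\noindent\textbf{The critical rate.} The limit in (b), less the IPW
exponent, equals
\begin{equation}\label{eq:gap}
\min_{0\le\alpha\le1}\{\log C(1-\alpha)-\log C(1)+\alpha r\}.
\end{equation}
Let $\widetilde\E$ denote expectation under $m_0\,dP$, and put $\hat u=u/\|u\|$.
Then $\widetilde\E[\hat u\hat u^*]=\Sigma$. We work on the range of $\Sigma$, which
contains $u$ almost surely. For $\alpha>0$, take $\tau=\Sigma^\alpha$. Apply
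Jensen's inequality to the spectral measure of $\Sigma$ at $\hat u$, and then to
$\widetilde\E$:
\begin{align*}
C(1-\alpha)^\beta
&\ge C(1)^\beta\,\widetilde\E\big[m_0^{-\alpha\beta}
\ip{\hat u}{\Sigma^\alpha\hat u}^\beta\big]\\
&\ge C(1)^\beta\exp\big\{\alpha\beta\,\widetilde\E
[\ip{\hat u}{(\log\Sigma)\hat u}-\log m_0]\big\}
=C(1)^\beta e^{-\alpha\beta r^*}.
\end{align*}
So \eqref{eq:gap} is zero when $r\ge r^*$.

Conversely, let $\Gamma_\alpha=\E[m_0^{-\alpha}uu^*\I(u\ne0)]$. Applying
\eqref{eq:holder} on $\{u\ne0\}$ gives
$C(1-\alpha)\le\|\Gamma_\alpha\|_{1/(1-\alpha)}$. On that event $m_0$ is bounded
above and away from zero. Thus $\Gamma_\alpha$ is smooth in $\alpha$ and positive
definite on the range of $\Sigma$. The function
$(1-\alpha)\log\tr\Gamma_\alpha^{1/(1-\alpha)}$ equals $\log C(1)$ at $\alpha=0$,
and its derivative there is
\[
-\log\tr\Gamma_0+
\frac{\tr(\Gamma_0\log\Gamma_0)-\E[\|u\|^2\log m_0]}{\tr\Gamma_0}=-r^* .
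\]
Hence $\log C(1-\alpha)\le\log C(1)-\alpha r^*+o(\alpha)$, and \eqref{eq:gap} is
negative when $r<r^*$. This proves (c).
\end{proof}

\end{document}
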